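# Long-Run Outcomes of Imitating Observed Play: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Individuals face two decisions in sequence and revise their strategies by copying the play they observe. The main long-run result of Cressman and Schlag (1998, Theorem 13) is that the population either learns the best strategy or settles on an inefficient Nash equilibrium of the agent normal form. We derive this, under the original hypotheses, from one observation: the smaller of two frequencies of the better second action never falls. The printed theorem also asserts that planned and actual play at the second decision agree in the limit. That clause is false in general. We determine exactly when it holds and find the correct limit at the inefficient outcome, where it always fails.

**Keywords:** Centipede Bandit, proportional imitation, observed play, Lyapunov function, agent normal form.

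**JEL classification:** C72, C79

## 1 Introduction

Someone who learns by watching others sees what they did, but not what they would have done had events unfolded differently. With a single decision, nothing is hidden. Schlag (1998) shows that proportional imitation then produces the replicator dynamic and leads a large population to the best action. With decisions in sequence, an imitator must fill the gaps in what he sees with plans of his own. If these plans are poor, a good first action may be abandoned before the population learns how to follow it up.

Cressman and Schlag (1998), henceforth CS, study this problem in a task with two decisions, the *Centipede Bandit*. Their Theorem 13 treats the difficult case in which stopping at once is better than continuing badly but worse than continuing well. It states that everyone eventually continues well, or else everyone stops and stopping is a best reply to the prevailing plans.

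Our first aim is a simpler proof. The argument of CS, the only one known to us, follows the covariance between the actions chosen at the two decisions. They compute its recursion and show that one sign of the covariance is preserved. This takes three cases and an interpolation between two special behavioral rules (their Lemma 1). Trajectories are then treated separately according to whether the covariance ever takes that sign.

None of these steps is needed. Consider the frequency of the better second action among those who continue, and its frequency in the whole population. After one round, each is at least a weighted average of the two. Hence their minimum never falls, and a lower bound on its increase identifies the limit.

Our second aim is to correct the statement. Theorem 13 of CS includes the claim that these two frequencies, and the corresponding frequency among those who stop, have a common limit. This cannot be proved as printed, because it fails on every interior trajectory that reaches the inefficient outcome. We prove all the other assertions of the theorem, and we prove each of the claimed equalities in every case in which it is true.

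Section 2 derives the dynamic from individual behavior. Section 3 contains the short proof, Section 4 the correction, and Section 5 concludes. The Appendix shows that the exceptions to the printed statement do occur. No result of CS is used in the proofs.

## 2 The Centipede Bandit

### 2.1 The Task and the Behavioral Rules

At decision 1 an individual chooses $D$, which ends the task, or $A$. After $A$, nature ends the task at endnode $n$ with probability $q$. Otherwise the individual reaches decision 2 and chooses $d$ or $a$. The strategies are $Dd$, $Da$, $Ad$ and $Aa$.

Endnode $e\in\{D,n,d,a\}$ pays an independent draw of a lottery $X_e$ with mean $\pi_e$. Payoffs lie in a known bounded interval, which we rescale to $[0,1]$. Strategy $Ai$ has expected payoff $\pi_{Ai}=q\pi_n+(1-q)\pi_i$. As in Theorem 13 of CS, we assume throughout that
$$\pi_{Aa}<\pi_D<\pi_{Ad}.$$
Put
$$\delta=\pi_{Ad}-\pi_{Aa}=(1-q)(\pi_d-\pi_a),\qquad \gamma^*=\frac{\pi_D-\pi_{Aa}}{\delta}\in(0,1).$$
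Thus $A$ is better than $D$ exactly when $d$ is planned with probability above $\gamma^*$.

In each round, every member of an infinite population faces the task. He then observes the endnode and payoff of one randomly sampled individual and revises his strategy. All use the same rule, of the following kind.

**Definition 1** *Let $r$ be own payoff, $s$ the sampled payoff, and $\{i,j\}=\{d,a\}$. A rule is* admissible *if its only switches are these:*

| Own strategy | Sampled endnode | New strategy | Probability |
|---|---|---|---|
| $Ai$ | $D$ | $Di$ | $(s-r)^+$ |
| $Ai$, own play ended at $i$ | $j$ | $Aj$ | $(s-r)^+$ |
| $Ai$, own play ended at $n$ | $j$ | $Aj$ | $s$ |
| $Di$ | $n$ or $i$ | $Ai$ | $(s-r)^+$ |
| $Di$ | $j$ | $Aj$ | $(s-r)^+$ |
| $Di$ | $j$ | $Dj$ | $\tau_0(r)+\tau_1(r)s-(s-r)^+$ |

*Here $\tau_1(r)\ge0$ and $(s-r)^+\le\tau_0(r)+\tau_1(r)s\le1$ for all $r,s\in[0,1]$.*

This writes out the hypothesis of CS, who call these rules *uncorrelated Centipede Proportional Imitation Rules with $\tau_1(\cdot)\ge 0$*. The rules they select are Maximal Switch ($\tau_0=1$, $\tau_1=0$), Proportional Switch ($\tau_0=0$, $\tau_1=1$), and mixtures of the two.

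Besides the expected payoffs, the dynamic involves only the constants
$$b=q\,E(X_n-X_D)^+,\qquad \sigma_i=(1-q)\,E\big[\tau_0(X_D)+\tau_1(X_D)\pi_i\big],\quad i\in\{d,a\}.$$
When a $Dj$-player samples an $Ai$-player, $b$ is the probability that he switches to $Aj$, and $\sigma_i$ is the probability that he changes his plan at decision 2 to $i$. These constants satisfy
$$b+\delta\le1,\qquad \sigma_a\le\sigma_d\le1-q,\qquad \sigma_d\ge(1-q)\pi_d(1-\pi_D)>0. \tag{1}$$
The first bound follows from $b\le q$ and $\delta\le1-q$, and the second is immediate from Definition 1. For the third, $\tau_0\ge0$ gives $\tau_0(r)+\tau_1(r)\pi_d\ge\pi_d[\tau_0(r)+\tau_1(r)]\ge\pi_d(1-r)$.

### 2.2 Short-Run Population Dynamics

Let $p=(p_{Dd},p_{Da},p_{Ad},p_{Aa})$ be the population state, $p_D=p_{Dd}+p_{Da}$, and $\bar\pi$ the average payoff. The initial state $p^0$ is always *interior*, meaning that all four strategies are present. A prime denotes the value in the next round. For $\{i,j\}=\{d,a\}$,
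$$p_{Ai}'=p_{Ai}(1+\pi_{Ai}-\bar\pi)+b\,(p_{Di}p_{Aj}-p_{Dj}p_{Ai}). \tag{2}$$

To see this, suppose first that a $D$-player who switches after seeing $n$ could copy the whole sampled strategy. Since $(s-r)^+-(r-s)^+=s-r$, the net flow from the $D$-players to $Ai$ would be $p_Dp_{Ai}(\pi_{Ai}-\pi_D)$. The net flow from $Aj$ to $Ai$ is
$$p_{Ai}p_{Aj}\big[(1-q)^2+q(1-q)\big](\pi_i-\pi_j)=p_{Ai}p_{Aj}(\pi_{Ai}-\pi_{Aj}).$$
These flows add up to $p_{Ai}(\pi_{Ai}-\bar\pi)$. In fact the switching player keeps his own plan at decision 2. This adds $b\,p_{Di}p_{Aj}$ to the inflow and removes $b\,p_{Dj}p_{Ai}$, giving (2).

Let $z=p_{Dd}+p_{Ad}$ be the frequency of $d$ in the whole population. A plan at decision 2 changes only when the other action is observed there, so
$$z'=z+\delta\,p_{Ad}p_{Aa}+\sigma_d\,p_{Da}p_{Ad}-\sigma_a\,p_{Dd}p_{Aa}. \tag{3}$$
Equations (2) and (3) agree with (11) and (13) of CS. We rewrite them using
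$$u=p_{Ad}+p_{Aa},\qquad x=\frac{p_{Ad}}{u},\qquad y=\frac{p_{Dd}}{p_D}.$$
Here $u$ is the frequency of $A$, while $x$ describes actual play at decision 2 and $y$ describes the plans of those who stop.

The $A$-players earn $\pi_{Aa}+\delta x$ on average. Summing (2) over $i$ therefore gives
$$u'=gu,\qquad g=1+\pi_{Aa}+\delta x-\bar\pi=1+\delta(1-u)(x-\gamma^*). \tag{4}$$
In particular $|u'-u|\le u(1-u)$. So $u$ stays in $(0,1)$, the ratios $x$ and $y$ are always defined, and $0<g\le2$.

Next note that $p_{Dd}p_{Aa}-p_{Da}p_{Ad}=u(z-x)$. Dividing (2) for $i=d$ by $u$, and using $\sigma_a\le\sigma_d$ in (3), we obtain
$$g\,x'=(g-\delta x-b)\,x+\delta x+b\,z, \tag{5}$$
$$z'\ge(1-\sigma_du)\,z+\sigma_du\,x+\delta u^2x(1-x). \tag{6}$$
Finally, $\bar\pi\le\pi_{Ad}$ and (1) give
$$g-\delta x-b\ \ge\ 1-\delta-b\ \ge\ 0. \tag{7}$$
Thus (5) says that $x'$ is a weighted average of $x$, $1$ and $z$.

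## 3 Long-Run Outcomes

Let $m=\min\{x,z\}$ and $\kappa=\min\{\sigma_d,\delta/2\}>0$.

**Lemma 1** *In every round,*
$$x'\ge m+\kappa\,m(1-m)\qquad\text{and}\qquad z'\ge m+\kappa\,u^2m(1-m).$$

**Proof.** By (5) and (7), $g(x'-m)\ge\delta x(1-m)$. The first inequality follows since $x\ge m$ and $g\le2$. By (6),
$$z'-m\ \ge\ \sigma_du\,(x-m)+\delta u^2x\,(1-x)\ \ge\ \kappa u^2m\big[(x-m)+(1-x)\big],$$
which is the second. ■

**Theorem 1** *Under any admissible rule and from any interior state, $z_t$ converges to some $\gamma>0$, and either*

*(i) $p_D^t\to1$, $y_t\to\gamma$ and $\pi_D>\gamma\pi_{Ad}+(1-\gamma)\pi_{Aa}$, or*

*(ii) $p_{Ad}^t\to1$ and $x_t\to\gamma=1$.*

**Proof.** By Lemma 1,
$$m_{t+1}-m_t\ge\kappa\,u_t^2\,m_t(1-m_t). \tag{8}$$
Hence $m_t$ increases to a limit $\gamma\ge m_0>0$.

Suppose $\gamma<1$. Then (8) forces $u_t\to0$. The first inequality of Lemma 1 gives $\liminf x_t>\gamma$. So $z_t=m_t$ for large $t$, and both $z_t$ and $y_t=(z_t-u_tx_t)/(1-u_t)$ tend to $\gamma$. Since $u_t$ must fall infinitely often, (4) gives $\liminf x_t\le\gamma^*$. Thus $\gamma<\gamma^*$, which is the payoff inequality in (i).

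Suppose $\gamma=1$. Then $x_t\to1$ and $z_t\to1$. By (4), $u_t$ eventually increases, and its limit $\bar u>0$ satisfies $\delta\bar u(1-\bar u)(1-\gamma^*)=0$. So $\bar u=1$ and $p^t_{Ad}=u_tx_t\to1$. ■

These are alternatives (i) and (ii) of Theorem 13 in CS, with their weak payoff inequality made strict. Since (i) requires $m_0\le\gamma<\gamma^*$, and since $p_{Ad}\le m$, we also recover the convergence criterion in their Corollary 4.

**Corollary 1** *If $\min\{x_0,z_0\}\ge\gamma^*$, in particular if $p^0_{Ad}\ge\gamma^*$, then $p^t_{Ad}\to1$.*

**Remark 1** (Agent normal form) Assign the two decisions to two agents, each of whom receives the payoff of the task. In case (ii) the limit $(A,d)$ gives both their highest payoff. In case (i), $D$ is the first agent's unique best reply to $\gamma d+(1-\gamma)a$, and the second agent is indifferent given $D$. Either way, the action frequencies converge to a Nash equilibrium of this game.

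## 4 Planned Play and Actual Play

The remaining assertion in Theorem 13 of CS is that
$$\lim z_t=\lim y_t=\lim x_t. \tag{9}$$
The proof above already shows that this fails in case (i), where $\liminf x_t>\gamma$. CS infer $x_t-y_t\to0$ from the fact that
$$w=p_{Dd}p_{Aa}-p_{Da}p_{Ad}=u(1-u)(y-x)$$
tends to zero. However, the factor $u(1-u)$ tends to zero by itself.

The next result replaces (9). For $i\in\{d,a\}$ put
$$\beta_i=b+\sigma_i+\pi_D-\pi_{Ai},$$
and note that $\beta_a>0$ and $\beta_d<1$.

**Theorem 2** *Under the hypotheses of Theorem 1, all three limits in (9) exist.*

*(a) In case (i), $\lim z_t=\lim y_t=\gamma$ and $\lim x_t=\xi$, where $\gamma<\xi\le\gamma^*$ and $\xi$ is the unique solution in $(\gamma,1]$ of*
$$\delta\,\xi(1-\xi)=b\,(\xi-\gamma). \tag{10}$$

*(b) In case (ii), $\lim z_t=\lim x_t=1$. Moreover, $\lim y_t=1$ if and only if $\beta_d>0$.*

**Proof.** We twice use the fact that a bounded sequence $e_t\ge0$ with $e_{t+1}\le\rho e_t+o(1)$, where $0\le\rho<1$, tends to zero. This follows on taking upper limits.

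(a) The concave quadratic $h(v)=\delta v(1-v)+b(\gamma-v)$ has $h(\gamma)>0\ge h(1)$. So it has a unique root $\xi\in(\gamma,1]$, and $h(v)=(\xi-v)(\delta v+b\gamma/\xi)$. Equation (5) reads $g(x'-x)=h(x)+b(z-\gamma)$, that is,
$$g\,(x'-\xi)=(g-\delta x-b\gamma/\xi)(x-\xi)+b\,(z-\gamma).$$
By (7), the coefficient of $x-\xi$ is nonnegative and $b\le g$. Since $\delta x/g\ge\kappa m_0$,
$$|x_{t+1}-\xi|\le(1-\kappa m_0)\,|x_t-\xi|+|z_t-\gamma|.$$
Hence $x_t\to\xi$. The other claims were shown in the proof of Theorem 1.

(b) Subtracting (2) for $i=d$ from (3), and rewriting (4), gives
$$p_{Dd}'=p_{Dd}+(\pi_D-\pi_{Ad})p_Dp_{Ad}+(b+\sigma_d)p_{Da}p_{Ad}-(b+\sigma_a)p_{Dd}p_{Aa},$$
$$p_D'=p_D\big[1+(\pi_D-\pi_{Ad})p_{Ad}+(\pi_D-\pi_{Aa})p_{Aa}\big]=p_D(1+\pi_D-\bar\pi).$$
Forming $(p'_{Dd}-yp_D')/p_D$ yields
$$(1+\pi_D-\bar\pi)(y'-y)=\beta_d\,p_{Ad}(1-y)-\beta_a\,p_{Aa}\,y.$$
The first factor on the left lies between $\pi_D>0$ and $2$. If $\beta_d\le0$, then $y_t$ is nonincreasing and has a limit at most $y_0<1$. If $\beta_d>0$, then once $p^t_{Ad}\ge1/2$,
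$$1-y_{t+1}\le(1-\beta_d/4)(1-y_t)+\beta_a\,p^t_{Aa}/\pi_D .$$
As $p^t_{Aa}\to0$, we conclude that $y_t\to1$. ■

Thus (9) holds exactly when the population learns the best strategy and $\beta_d>0$. The condition $\beta_d>0$ is mild. It holds for every rule when $\pi_d<1$, and it always holds for the rules that CS select (see Remark 2 in the Appendix).

The failure in case (i) is substantial. As $A$ dies out, those who stop almost never observe decision 2, so their plans freeze. Among the few who continue, $Aa$-players keep dropping out faster than $Ad$-players, while newcomers bring in the frozen plans. Equation (10) balances these two effects.

To refute (9) in this way we must know that case (i) occurs. CS exhibit it by simulation. The following criterion is proved in the Appendix.

**Theorem 3** *Under any admissible rule, case (i) occurs for some interior initial state if and only if*
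$$q\,E(X_n-X_D)^+>\pi_{Ad}-\pi_D. \tag{11}$$
*It then occurs on a nonempty open set of initial states.*

**Example 1** In the bandit simulated by CS (Section 4.4), $q=0.5$, $X_n=0.8$, $X_d=0.41$ and $X_a=0.1$, while $X_D$ is $1$ with probability $0.6$ and $0$ otherwise. Condition (11) reads $0.16>0.005$. So in this bandit (9) fails on an open set of initial states under every admissible rule.

## 5 Conclusion

Imitation in the Centipede Bandit pulls two frequencies of the better second action toward each other, while payoff differences push both upward. Their minimum is therefore monotone from the first round, under every admissible rule and however the two decisions are initially correlated. It can stop short of one only if visits to the second decision die out. In that event, actual play there remains strictly better than planned play.

The proof of Theorem 14 in CS, on eventual monotonicity, draws the same inference from $w^t\to0$ in its equation (43). We make no claim about that theorem. Their results on unrelated decisions and on the selection of rules are not affected by the correction.

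As to related work, the model, equations (2) and (3), and the division into the cases $\gamma<1$ and $\gamma=1$ are due to CS. Using an extreme coordinate of an averaging process as a Lyapunov function is a standard device for Markov chains and consensus dynamics (see, e.g., Moreau, 2004). Our contribution to the proof is to recognize such a process in the pair $(x,z)$. Bandits in extensive form are also treated by Cressman (2003), whose text we have not been able to compare with the discussion paper. Antony, Wu and Szeto (2011) study the copying of observed parts of strategies in the repeated Prisoner's Dilemma.

## A Proofs and Notes

**Proof of Theorem 3.** Condition (11) says that $b>\delta(1-\gamma^*)$. If case (i) occurs, then Theorem 2 (a) gives
$$b=\delta(1-\xi)\frac{\xi}{\xi-\gamma}>\delta(1-\gamma^*).$$

Conversely, assume (11) and choose $k\in(0,\gamma^*)$ with $b>\delta(1-k)$. Put
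$$\varepsilon=k-\frac{\delta k(1-k)}{b}\in(0,k),\qquad \eta=\frac{\delta(\gamma^*-k)}{2}.$$
We show that the two conditions
$$x\le k,\qquad z+u/\eta\le\varepsilon \tag{12}$$
are preserved from one round to the next. By (5) and (7), they imply
$$g\,(x'-k)\le\delta x(1-k)+b(z-k)\le\delta k(1-k)+b(\varepsilon-k)=0.$$
They also imply $u\le\eta\varepsilon\le1/2$, so (4) gives $u'\le(1-\eta)u$. By (3), $z'\le z+p_{Ad}(p_{Aa}+p_{Da})\le z+u$. Hence $z'+u'/\eta\le z+u/\eta\le\varepsilon$.

A trajectory that starts in (12) therefore has $z_t\le\varepsilon<1$ for all $t$, and must be in case (i). Every interior state with $u$, $x$ and $y$ sufficiently small satisfies (12). ■

**Remark 2** (The condition $\beta_d>0$) Since $b\ge q(\pi_n-\pi_D)$, the last bound in (1) gives
$$\beta_d\ \ge\ \sigma_d-(1-q)(\pi_d-\pi_D)\ \ge\ (1-q)\,\pi_D(1-\pi_d).$$
So $\beta_d>0$ whenever $\pi_d<1$. Now let $\pi_d=1$. Any mixture of Maximal and Proportional Switch has $\tau_0+\tau_1\equiv1$. Then $\sigma_d=1-q$, and the first inequality gives $\beta_d\ge(1-q)\pi_D>0$.

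The condition cannot be dropped for general admissible rules. Take $\tau_0(r)=1-r$ and $\tau_1\equiv0$, with $q=1/2$ and sure payoffs $X_D=X_n=1/2$, $X_d=1$ and $X_a=0$. Then $b=0$, $\sigma_d=1/4$ and $\beta_d=0$. By Theorem 3, every interior trajectory converges to $Ad$. By Theorem 2 (b), $\lim y_t<1$ on each of them.
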